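# A Short Unified Convergence Proof for Decentralized Zeroth-Order Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of both main theorems of Cai, Zhao, Armacki, Chen and Sayed on ZOMA, a family of decentralized zeroth-order methods for nonconvex Polyak–Łojasiewicz minimax problems. One argument covers the coordinate-wise and the hybrid estimator. It has three parts: (i) *estimation*: the gradient error is a bounded bias plus a noise that is orthogonal across agents, and a single quantity controls its network average and its increments; (ii) *consensus*: the disagreement is a stable linear filter of the gradient increments; (iii) *descent*: one potential function decreases, with no need to differentiate the value function. The three estimates are linear inequalities in one norm, and substitution completes the proof. Our hypotheses are implied by the original ones, and our bounds consist of a subset of the original terms.

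## I. Introduction

Zeroth-order (ZO) methods replace gradients by differences of function values. They are useful when a model can be evaluated but is too costly, or impossible, to differentiate. When the data are spread over $K$ agents and the task has an adversarial component, one arrives at the problem

$$
\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}\ J(x,y)=\frac1K\sum_{k=1}^K J_k(x,y),\qquad J_k(x,y)=\mathbb E\,Q_k(x,y;\xi_k). \tag{1}
$$

The law of $\xi_k$ is arbitrary in the **stochastic** setting, where we put $N=\infty$. It is uniform on $N$ samples in the **finite-sum** setting. The cost may be nonconvex in $x$ and satisfies a Polyak–Łojasiewicz (PL) condition in $y$.

Cai et al. [1] introduced the ZOMA framework for (1) and proved two convergence theorems, one for each of two estimator designs. Their analysis is long, and its second half largely repeats the first. This paper shortens it without weakening either theorem.

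### A. Related works

**ZO methods.** Error estimates for randomized and coordinate-wise finite differences are given in [4], [5]. The work [6] treats decentralized minimization with coordinate-wise differences and probabilistic variance reduction. The estimator in [1] combines the recursions of STORM [7], PAGE [8] and L2S [9].

**Centralized minimax methods.** Under a PL condition, descent–ascent methods are usually analyzed through the smoothness of the value function [10] and a potential that adds the inner optimality gap to it [11], [12]. The recent adaptive analysis [13] also relies on this smoothness. We use the potential of [11], [12], but need only the PL error bound of [14].

**Decentralized minimax methods.** The closest work is [1], whose proof is the only one we know of for these theorems. It builds on the first-order framework [2], [3]. That framework uses the common description of exact diffusion (ED), EXTRA and gradient tracking (GT) in [15], whose change of variables we also use. Closing a cycle of norm inequalities is the small-gain method, applied to GT in [16]. A convolution form of the GT disagreement appears in [17]. Separate recursions for local and averaged STORM errors, using independence across agents, appear in [18].

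**Table I.** Comparison of the two analyses.

| | Analysis in [1] | This paper |
|---|---|---|
| Lemmas leading to the two rates | 15 | 5 |
| Pure and hybrid estimators | two proofs | one proof |
| Local and averaged gradient errors | separate recursions | one identity |
| Steps taken from other papers | smoothing, value function, transformation, duality gap | none |
| Upper bounds imposed on $\eta_y$ (pure / hybrid) | 6 / 9 | 2 / 2 |
| Condition $\bar\beta\le\nu\eta_y/2$ | required | not required |

Two questions guide the paper.

**Q1:** *Which properties of a ZO estimator does the convergence proof use?*

**Q2:** *Can estimation, consensus and descent be bounded separately and then combined in a few lines?*

### B. Novelty and challenges

- In the hybrid method, the two branches of the estimator have different means. The error relative to either mean is therefore biased, and bias does not average out over agents. We instead define the noise as the accumulated innovation of the estimator. This noise is exactly orthogonal across agents, and the remainder is bounded along every sample path.

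- The consensus error is driven by increments of the gradient estimates. In [1], bounding them takes a second pass through both branches of the estimator and leads to nested geometric sums. Here they are bounded by the same innovation that controls the averaged error.

### C. Contributions

- We prove Theorems 1 and 2 of [1], in the detailed form stated in its appendices, by one argument from first principles.

- We remove several step-size restrictions and show that the "network noise" term of [1] can be omitted.

**Paper organization.** Section II lists the estimators and assumptions, and Section III recalls the algorithm. Section IV states the results and compares them with [1]. Appendices A–D contain the proof. Appendix E treats a variant of the initial gap, and Appendix F computes network constants for ED, EXTRA and GT.

**Notation.** We write $z=(x,y)$ and $d=d_1+d_2$. The index $w\in\{x,y\}$ selects a block, with $d_x=d_1$ and $d_y=d_2$. Norms are Euclidean or spectral, and $\|\cdot\|_{L^2}=(\mathbb E\|\cdot\|^2)^{1/2}$. For vectors $u_{k,i}$ held by agent $k$ at round $i$, the network average is $u_{c,i}=\frac1K\sum_k u_{k,i}$ and the disagreement is $\tilde u_{k,i}=u_{k,i}-u_{c,i}$. The symbol $\mathbb I$ denotes an indicator.

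## II. Preliminaries

### A. ZO gradient estimators

Let $e_j$ be the coordinate vectors of block $w$, and let $u$ be uniform on the unit sphere of that block and independent of $\xi$. Both are padded with zeros in the other block. The $w$-blocks of the coordinate-wise (CW) and randomized uniform (RU) estimators are

$$
\textbf{CW:}\ \ \sum_{j=1}^{d_w}\frac{Q_k(z+\delta_we_j;\xi)-Q_k(z-\delta_we_j;\xi)}{2\delta_w}\,e_j,
\qquad
\textbf{RU:}\ \ d_w\,\frac{Q_k(z+\mu_wu;\xi)-Q_k(z;\xi)}{\mu_w}\,u .
$$

We write $q^0_k(z)$ for the CW estimator. The symbol $q_k(z)$ means the CW estimator in the **pure** case and the RU estimator in the **hybrid** case. Their means are $F_k^0(z)$ and $F_k(z)$.

### B. Assumptions

The assumptions are those of [1].

**Assumption 1.** The value function $P(x)=\max_yJ(x,y)$ satisfies $P^\star=\inf P>-\infty$. For some $\nu>0$ and all $(x,y)$,

$$\|\nabla_yJ(x,y)\|^2\ge2\nu\,\big(P(x)-J(x,y)\big).$$

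**Assumption 2.** Each $Q_k(\cdot\,;\xi)$ is continuously differentiable, and for $w\in\{x,y\}$,

$$\|\nabla_wQ_k(z;\xi)-\nabla_wQ_k(z';\xi)\|_{L^2}\le L_f\|z-z'\|.$$

**Assumption 3.** For $w\in\{x,y\}$, the vector $\nabla_wQ_k(z;\xi)$ has mean $\nabla_wJ_k(z)$ and variance at most $\sigma^2$. Random draws are independent across agents and rounds.

Thus every partial gradient of $J_k$ and $J$ is $L_f$-Lipschitz, and every full gradient is $\sqrt2L_f$-Lipschitz. As in [1], $\kappa=L_f/\nu\ge1$. This inequality is automatic unless $J$ does not depend on $y$.

## III. Description of ZOMA

### A. Accelerated ZO gradient estimator

All agents start from a common point $z_0=(x_0,y_0)$. Agent $k$ forms $g_{k,0}$ by averaging $b_0$ independent copies of $q_k^0(z_0)$. At each round $i\ge1$, the agents share a fresh coin $\pi_i\sim\mathrm{Bernoulli}(p)$ and set

$$
g_{k,i}=\begin{cases}
\dfrac1B\displaystyle\sum_{j=1}^Bq^{0}_{k,j}(z_{k,i}), & \pi_i=1,\\[3mm]
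(1-\beta)g_{k,i-1}+\dfrac1b\displaystyle\sum_{j=1}^b\big[q_{k,j}(z_{k,i})-(1-\beta)q_{k,j}(z_{k,i-1})\big], & \pi_i=0.
\end{cases}\tag{2}
$$

Here $\beta\in[0,1]$, and $j$ labels fresh draws of the sample and directions. The two terms in a bracket use the same draw. Draws are i.i.d., except that in the finite-sum setting the batch of size $B$ is taken without replacement. We put $\bar\beta=p+\beta-p\beta$.

### B. Decentralized update

Let $\mathcal Z_i$ stack the $x$-blocks of all agents, followed by their $y$-blocks. Stack the $g_{k,i}$ into $\mathcal G_i$ in the same way. Let $\Lambda$ multiply $x$-blocks by $\eta_x>0$ and $y$-blocks by $-\eta_y<0$. Starting from $\mathcal B\mathcal D_0=0$, the update is

$$
\mathcal Z_{i+1}=\mathcal A(\mathcal C\mathcal Z_i-\Lambda\mathcal G_i)-\mathcal B\mathcal D_i,\qquad
\mathcal D_{i+1}=\mathcal D_i+\mathcal B\mathcal Z_{i+1}, \tag{3}
$$

where $\mathcal A=\mathrm{diag}(\mathcal A_x,\mathcal A_y)$, and likewise for $\mathcal B$ and $\mathcal C$.

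## IV. Main results

**Assumption 4.** The matrices $\mathcal A_w,\mathcal B_w,\mathcal C_w$ are polynomials in $W\otimes I_{d_w}$, where $W$ is symmetric, doubly stochastic and primitive. The matrices $\mathcal A_w,\mathcal C_w$ are doubly stochastic. The null space of $\mathcal B_w$ is the consensus subspace.

Restrict these matrices to the disagreement subspace, the orthogonal complement of the consensus subspace. There, set $\lambda_a=\|\mathcal A\|$ and $\lambda_b=1/\|\mathcal B^{-1}\|$. The results are expressed through constants $v$ and $\rho<1$ such that

$$
\|\mathcal P^j\|\le v\rho^j\quad(j\ge0),\qquad
\mathcal P=\begin{bmatrix}\mathcal A\mathcal C-\mathcal B^2&-\mathcal B\\ \mathcal B&I\end{bmatrix}. \tag{4}
$$

The theorems of [1] are stated in terms of a factorization $\mathcal P=\mathcal Q\mathcal T\mathcal Q^{-1}$ with $\|\mathcal T\|=\rho<1$, $\|\mathcal Q\|=v_1$ and $\|\mathcal Q^{-1}\|=v_2$. They therefore presuppose (4) with $v=v_1v_2$. Appendix F verifies (4) directly for ED, EXTRA and GT with positive semidefinite $W$.

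Define

$$
a=\sqrt{bK\bar\beta},\qquad \gamma=\frac{v\lambda_a}{(1-\rho)\lambda_b},\qquad \zeta_0^2=\frac1K\mathbb E\|\mathcal A\tilde{\mathcal G}_0\|^2,
$$

$$
\Delta^x=P(x_0)-P^\star,\qquad\Delta^y=P(x_0)-J(z_0).
$$

Both theorems assume

$$
\bar\beta>0,\qquad \eta_x\le\frac{\eta_y}{16\kappa^2},\qquad \delta_w\le\frac{\sigma}{L_f\sqrt{d_w}}\quad(w\in\{x,y\}), \tag{5}
$$

and both bounds contain the quantity

$$
\Pi(m)=\underbrace{\frac{\Delta^x}{\eta_xT}+\frac{\kappa^2\Delta^y}{\eta_yT}+\frac{m\,\kappa^2\eta_y^2\zeta_0^2}{bK\bar\beta T(1-\rho)\lambda_b^2}}_{\text{initial gap}}
+\underbrace{\frac{\kappa^2\sigma^2}{b_0K\bar\beta T}}_{\text{initial noise}}
+\underbrace{\frac{\kappa^2p\sigma^2}{BK\bar\beta}\,\mathbb I(B<N)}_{\text{large-batch effect}} .
$$

As in [1], $\mathcal O(\cdot)$ hides only numerical constants, $L_f$ and $v$.

### A. Case: pure ZO-CW estimator

**Theorem 1.** *Let Assumptions 1–4, (4) and (5) hold, and suppose that*

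$$
bK\bar\beta\le144,\qquad \sqrt2L_f\eta_y\le\min\Big\{\frac a{72},\frac1{36\gamma}\Big\}.
$$

*Then, in the pure case, for every $T\ge1$,*

$$
\frac1T\sum_{i=0}^{T-1}\mathbb E\|\nabla J(z_{c,i})\|^2
\le\mathcal O\Big(\Pi(1)+\underbrace{\frac{\kappa^2\beta^2\sigma^2}{bK\bar\beta}}_{\text{momentum error}}
+\underbrace{\frac{\kappa^2(d_1\delta_x^2+d_2\delta_y^2)}{bK\bar\beta}+d_1\delta_x^2+\kappa^2d_2\delta_y^2}_{\text{ZO bias}}\Big).
$$

### B. Case: ZO-CW + ZO-RU estimator

**Assumption 5.** For $w\in\{x,y\}$, the $w$-block of the RU estimator at $z$ has variance at most $\sigma_1^2\|\nabla_wJ(z)\|^2+\sigma_0^2$.

In [1] this bound is imposed on the mean-square distance to the gradient of a smoothed cost. That implies our version, since the mean minimizes mean-square distance.

**Theorem 2.** *Let Assumptions 1–5, (4) and (5) hold, and suppose that $\mu_w=\delta_w$ and*

$$
bK\bar\beta\le72d,\qquad \sqrt dL_f\eta_y\le\min\Big\{\frac a{72},\frac1{36\gamma}\Big\},\qquad \beta\kappa\sigma_1\le\frac a{72}.
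$$

*Then, in the hybrid case, for every $T\ge1$,*

$$
\frac1T\sum_{i=0}^{T-1}\mathbb E\|\nabla J(z_{c,i})\|^2
\le\mathcal O\Big(\Pi(d)+\underbrace{\frac{\kappa^2\beta^2\sigma_0^2}{bK\bar\beta}}_{\text{momentum error}}
+\underbrace{\frac{\kappa^2(d_1^2\mu_x^2+d_2^2\mu_y^2)}{bK\bar\beta}+d_1^2\mu_x^2+\kappa^2d_2^2\mu_y^2}_{\text{ZO bias}}\Big).
$$

*The bound remains true if $\Delta^x$ is replaced by the smoothed gap $\Delta^x_\mu=\mathbb E\,P(x_0+\mu_xu)-P^\star$ used in [1], where $u$ is uniform in the unit ball of $\mathbb R^{d_1}$.*

### C. Discussion and technical insights

**The original hypotheses imply ours.** Both theorems of [1] assume (5). With $v=v_1v_2$, their other conditions include the following.

- Theorem 1 of [1] requires $bK\bar\beta\le129$, $\eta_y\le a/(72\sqrt2L_f)$ and $\eta_y\le1/(54L_f\gamma)$. These suffice because $54>36\sqrt2$.
- Theorem 2 of [1] requires $\mu_w=\delta_w$, $bK\bar\beta\le55d$, $\eta_y\le a/(90\sqrt dL_f)$, $\eta_y\le1/(40\sqrt dL_f\gamma)$ and $\beta\le a/(200\kappa\sigma_1)$.

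None of the remaining conditions in [1] is needed.

**Our bounds imply the original ones.** Let $\chi=\kappa^2\eta_y^2\lambda_a^2/\big(bK\bar\beta(1-\rho)^2\lambda_b^2\big)$ and

$$
R=\frac{(p+\beta^2)\sigma^2}{b_0\bar\beta T}+\frac{p\sigma^2}{B}\mathbb I(B<N).
$$

The bound of [1, Theorem 1] is ours plus $\chi\,(R+d_1\delta_x^2+d_2\delta_y^2)$. The bound of [1, Theorem 2] is ours plus $d\chi\,(R+\beta^2\sigma_0^2/b+d_1^2\mu_x^2+d_2^2\mu_y^2)$. These additional terms are nonnegative.

**The step size $\eta_y$ need not shrink with $\kappa$.** Consider pure ZO-PAGE-ED with $W\succeq0$ and second-largest eigenvalue $\lambda$. Take

$$
B=N,\quad \beta=0,\quad b=b_0=\lceil\sqrt{N/K}\rceil,\quad p=\frac1{bK},\quad \eta_y=\frac{(1-\lambda)^{3/2}}{432\sqrt2L_f},\quad \eta_x=\frac{\eta_y}{16\kappa^2}.
$$

Then $a=1$. By Appendix F, Theorem 1 applies for all $\kappa$, $N$ and $K$. With sufficiently small $\delta_w$, it gives a rate of order $\kappa^2/((1-\lambda)^{3/2}T)$. The hypotheses of [1] would also require $p\le\nu\eta_y/2$ and an upper bound on $\eta_y$ proportional to $\kappa^{-1/2}$.

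## V. Conclusion

The convergence of ZOMA rests on three properties of the ZO oracle: bounded bias, approximate mean-square Lipschitz continuity, and a variance bound. Once the noise is identified with the accumulated innovation, the pure and hybrid methods differ only in the constants of these properties. The rest of the proof is one consensus estimate and one descent estimate.

## References

[1] H. Cai, Y. Zhao, A. Armacki, J. Chen, and A. H. Sayed, "A unified zeroth-order approach for decentralized minimax optimization," arXiv:2606.12124, 2026.

[2] H. Cai, S. A. Alghunaim, and A. H. Sayed, "DAMA: A unified accelerated approach for decentralized nonconvex minimax optimization, Part I: Algorithm development and results," arXiv:2512.13920, 2025.

[3] H. Cai, S. A. Alghunaim, and A. H. Sayed, "DAMA, Part II," companion paper to [2], 2025.

[4] X. Gao, B. Jiang, and S. Zhang, "On the information-adaptive variants of the ADMM: An iteration complexity perspective," *J. Sci. Comput.*, 2018.

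[5] K. Ji, Z. Wang, Y. Zhou, and Y. Liang, "Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization," *ICML*, 2019.

[6] H. Cai, J. Chen, and A. H. Sayed, "Accelerated gradient-free decentralized stochastic optimization," *ISIT*, 2026.

[7] A. Cutkosky and F. Orabona, "Momentum-based variance reduction in non-convex SGD," *NeurIPS*, 2019.

[8] Z. Li, H. Bao, X. Zhang, and P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," *ICML*, 2021.

[9] B. Li, M. Ma, and G. B. Giannakis, "On the convergence of SARAH and beyond," *AISTATS*, 2020.

[10] M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee, and M. Razaviyayn, "Solving a class of non-convex min-max games using iterative first order methods," *NeurIPS*, 2019.

[11] J. Yang, N. Kiyavash, and N. He, "Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems," *NeurIPS*, 2020.

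[12] J. Yang, A. Orvieto, A. Lucchi, and N. He, "Faster single-loop algorithms for minimax optimization without strong concavity," *AISTATS*, 2022.

[13] Y. Li and N. Huang, "Adaptive variance-reduced stochastic gradient descent ascent algorithm for nonconvex–PL minimax optimization," arXiv:2612.34249, 2026.

[14] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," *ECML PKDD*, 2016.

[15] S. A. Alghunaim and K. Yuan, "A unified and refined convergence analysis for non-convex decentralized learning," *IEEE Trans. Signal Process.*, 2022.

[16] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, 2017.

[17] S. A. Alghunaim, H. Cai, and A. H. Sayed, "On the spectral dependence of decentralized stochastic gradient tracking," arXiv:2611.07958, 2026.

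[18] R. Xin, U. A. Khan, and S. Kar, "A hybrid variance-reduced method for decentralized stochastic non-convex optimization," *ICML*, 2021.

[19] I. Ekeland, "On the variational principle," *J. Math. Anal. Appl.*, 1974.

## Appendix A. Notation

The two cases are handled together through the following constants.

| Case | $\omega$ | $\tau_w$ | $(\sigma_0,\sigma_1)$ |
|---|---|---|---|
| Pure | $2$ | $L_f\sqrt{d_w}\,\delta_w$ | $(\sigma,0)$ |
| Hybrid | $d$ | $L_fd_w\mu_w$ | as in Assumption 5 |

Put $\ell=\sqrt\omega L_f$ and $\tau^2=\tau_x^2+\tau_y^2$. Apart from (5), the conditions of either theorem read

$$
a^2\le72\omega,\qquad \eta_y\ell\le\frac a{72},\qquad \eta_y\ell\gamma\le\frac1{36},\qquad \beta\sigma_1\le\frac a{72\kappa}. \tag{6}
$$

Since $\omega\ge2$, they imply

$$
\sqrt2L_f\le\ell,\qquad \sqrt2L_f\le\frac{12\ell}a,\qquad \eta_yL_f\le\frac18. \tag{7}
$$

We measure an array $u=(u_{k,i})$ by the norm

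$$
\|u\|_T^2=\frac1{KT}\sum_{i=0}^{T-1}\sum_{k=1}^K\mathbb E\|u_{k,i}\|^2 .
$$

A sequence such as $u_c$ is viewed as an array constant in $k$. Increments are $\partial u_{k,i}=u_{k,i}-u_{k,i-1}$ for $i\ge1$, with $\partial u_{k,0}=0$. Delaying an array and padding it with zeros does not increase its norm, so $\|\partial u\|_T\le2\|u\|_T$. Also $\|u_c\|_T\le\|u\|_T$ and $\|\tilde u\|_T\le\|u\|_T$.

Let $\Gamma=\mathrm{diag}(I_{d_1},4\kappa I_{d_2})$. The proof relates the three quantities

$$
X=\big(\|\Gamma\nabla J(z_c)\|_T^2+\|\Gamma g_c\|_T^2\big)^{1/2},\qquad E=\|\tilde z\|_T,
$$

$$
H=\ell\|\partial z\|_T+\beta\sigma_1\|\nabla J(z)\|_T+6\Sigma .
$$

Here $\nabla J(z)$ is the array $(\nabla J(z_{k,i}))$, and

$$
\Sigma^2=\frac{b\sigma^2}{b_0T}+\frac{bp\sigma^2}B\mathbb I(B<N)+\beta^2\sigma_0^2+\tau^2+\frac{\ell^2v^2\eta_y^2\zeta_0^2}{T(1-\rho)\lambda_b^2}.
$$

All lemmas are stated under the hypotheses of Theorem 1 or Theorem 2.

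## Appendix B. Basic lemmas

**Lemma 1 (Finite differences).** *For fixed $z$ and $z'$:*

1. *The $w$-blocks of $F^0_k(z)-\nabla J_k(z)$ and $F_k(z)-\nabla J_k(z)$ have norm at most $\tau_w$.*
2. *With a common draw, $\|q_k(z)-q_k(z')\|_{L^2}\le\ell\|z-z'\|+2\tau$.*
3. *$\|q^0_k(z)-F^0_k(z)\|_{L^2}\le3\sigma$ and $\|q_k(z)-F_k(z)\|_{L^2}\le3\sigma_0+\sigma_1\|\nabla J(z)\|$.*

*Proof.* For a unit vector $u$ in block $w$ and $t\ne0$,

$$
\frac{Q_k(z+tu;\xi)-Q_k(z;\xi)}t-\langle\nabla Q_k(z;\xi),u\rangle=\int_0^1\langle\nabla Q_k(z+stu;\xi)-\nabla Q_k(z;\xi),u\rangle\,ds .
$$

By Minkowski's inequality and Assumption 2, the right side has $L^2$ norm at most $L_f|t|$. A central difference is the average of the quotients at $t=\pm\delta_w$. Hence the $w$-block of either estimator equals

$$
M_w\nabla_wQ_k(z;\xi)+\text{remainder}.
$$

For CW, $M_w=I$ and the remainder has $L^2$ norm at most $L_f\sqrt{d_w}\,\delta_w\le\min\{\tau_w,\sigma\}$. For RU, $M_w=d_wuu^\top$ and the remainder has $L^2$ norm at most $\tau_w$.

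In both cases $M_w$ is independent of $\xi$ and $\mathbb EM_w=I$, which proves part 1. Next, $\mathbb E\|M_wh\|^2$ equals $\|h\|^2$ for CW and $d_w\|h\|^2$ for RU. Summing over the two blocks and using Assumption 2 proves part 2. Finally, each CW block has standard deviation at most $2\sigma$, and $2\sqrt2\le3$. Together with Assumption 5, this proves part 3. ∎

By parts 1 and 3, the $L^2$ norms of the estimators grow at most linearly in $\|z\|$. By induction, all iterates and estimates are square integrable. In particular, $X$, $E$ and $H$ are finite.

**Lemma 2 (Value function).** *For all $z=(x,y)$ and $h\in\mathbb R^{d_1}$,*

$$
P(x+h)-P(x)\le\langle\nabla_xJ(z),h\rangle+\kappa\|\nabla_yJ(z)\|\,\|h\|+\tfrac32\kappa L_f\|h\|^2 .
$$

*Proof.* We first derive the error bound of [14] by the standard variational argument [19]. Let $x'=x+h$, $f=\sqrt{P(x')-J(x',\cdot)}$ and $0<t<\sqrt{\nu/2}$. The continuous coercive function $f+t\|\cdot-y\|$ has a minimizer $y_t$.

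If $f(y_t)>0$, then minimality gives $\|\nabla f(y_t)\|\le t$, whereas Assumption 1 gives $\|\nabla f(y_t)\|\ge\sqrt{\nu/2}$. Therefore $f(y_t)=0$, and

$$t\|y_t-y\|\le f(y)\le\|\nabla_yJ(x',y)\|/\sqrt{2\nu}.$$

Let $t\uparrow\sqrt{\nu/2}$. The maximizer $y'$ of $J(x',\cdot)$ nearest to $y$ then satisfies

$$
\|y'-y\|\le\frac{\|\nabla_yJ(x',y)\|}\nu\le\frac{\|\nabla_yJ(z)\|+L_f\|h\|}\nu .
$$

Since $P(x)\ge J(x,y')$, smoothness gives

$$
P(x')-P(x)\le J(x',y')-J(x,y')\le\langle\nabla_xJ(z),h\rangle+L_f\|y'-y\|\,\|h\|+\tfrac12L_f\|h\|^2 .
$$

Insert the bound on $\|y'-y\|$ and use $\kappa\ge1$. ∎

## Appendix C. Key lemmas

**Lemma 3 (Gradient error).** *There is a decomposition $g_{k,i}=\nabla J_k(z_{k,i})+s_{k,i}+r_{k,i}$ such that*

$$
\|r^w_{k,i}\|\le3\tau_w\ \text{ almost surely},\qquad \|s_c\|_T\le H/a .
$$

*Moreover, $\|\partial g\|_T\le3H$.*

*Proof.* Set $\pi_0=1$. Let $\mathcal F_i$ be generated by $\pi_i$ and all draws and coins of earlier rounds. Define the innovation $n$ and the accumulated noise $s$ by

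$$
n_{k,i}=g_{k,i}-\mathbb E[g_{k,i}\mid\mathcal F_i],\qquad s_{k,i}=\alpha_is_{k,i-1}+n_{k,i},\qquad \alpha_i=(1-\pi_i)(1-\beta),
$$

with $s_{k,-1}=0$. Let $r_{k,i}=g_{k,i}-s_{k,i}-\nabla J_k(z_{k,i})$.

*Bias.* By (2), the vector $g_{k,i}-s_{k,i}-F_k(z_{k,i})$ equals $F_k^0(z_{k,i})-F_k(z_{k,i})$ when $\pi_i=1$. When $\pi_i=0$, it equals $1-\beta$ times its previous value. By Lemma 1(1), its $w$-block therefore never exceeds $2\tau_w$ in norm. One more use of Lemma 1(1) gives $\|r^w_{k,i}\|\le3\tau_w$.

*Innovation.* By Lemma 1(3), the conditional variance of $g_{k,i}$ is at most $9\sigma^2/b_0$ for $i=0$. It is at most $9\sigma^2\,\mathbb I(B<N)/B$ when $i\ge1$ and $\pi_i=1$, because sampling without replacement multiplies the variance of a mean by $(N-B)/(N-1)$.

When $\pi_i=0$, the innovation is the centered mean of $b$ independent copies of

$$(1-\beta)\big[q_k(z_{k,i})-q_k(z_{k,i-1})\big]+\beta q_k(z_{k,i}).$$

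By Lemma 1(2) and 1(3), one copy has conditional standard deviation at most

$$\ell\|\partial z_{k,i}\|+2\tau+3\beta\sigma_0+\beta\sigma_1\|\nabla J(z_{k,i})\|.$$

Average over $k$ and $i$, and apply the triangle and Cauchy–Schwarz inequalities:

$$
\sqrt b\,\|n\|_T\le3\sigma\sqrt{\frac b{b_0T}+\frac{bp}B\mathbb I(B<N)}+2\tau+3\beta\sigma_0+\ell\|\partial z\|_T+\beta\sigma_1\|\nabla J(z)\|_T\le H. \tag{8}
$$

*Noise.* For $i\ge1$, the factor $\alpha_i$ is independent of the past, and the innovations have mean zero given $\mathcal F_i$. Hence, for any agents $k$ and $k'$,

$$
\mathbb E\langle s_{k,i},s_{k',i}\rangle=\mathbb E[\alpha_i^2]\;\mathbb E\langle s_{k,i-1},s_{k',i-1}\rangle+\mathbb E\langle n_{k,i},n_{k',i}\rangle. \tag{9}
$$

This also holds for $i=0$. For $k\ne k'$, the last term vanishes by conditional independence. By induction, the noises of distinct agents are orthogonal, so $\|s_c\|_T^2=\|s\|_T^2/K$.

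For $k=k'$, sum (9) and use $\mathbb E\alpha_i^2\le\mathbb E\alpha_i\le1-\bar\beta$. This gives $\bar\beta\|s\|_T^2\le\|n\|_T^2$. With (8), we obtain $\|s_c\|_T\le H/a$.

*Increments.* For $i\ge1$ we have $\partial s_{k,i}=n_{k,i}-(1-\alpha_i)s_{k,i-1}$. The two terms are orthogonal, and $\mathbb E(1-\alpha_i)^2\le\mathbb E(1-\alpha_i)=\bar\beta$. Thus

$$\|\partial s\|_T^2\le\|n\|_T^2+\bar\beta\|s\|_T^2\le2\|n\|_T^2\le2H^2.$$

The decomposition of $g$ and (7) now give

$$\|\partial g\|_T\le\sqrt2H+\ell\|\partial z\|_T+6\tau\le3H.\qquad\blacksquare$$

**Lemma 4 (Consensus error).** *The average iterate obeys $z_{c,i+1}=z_{c,i}-\Lambda g_{c,i}$, and*

$$
E\le\frac{v\eta_y\zeta_0}{\lambda_b\sqrt{T(1-\rho)}}+\eta_y\gamma\|\partial g\|_T .
$$

*Proof.* The matrices $\mathcal A$ and $\mathcal C$ preserve network averages, and $\mathcal B$ annihilates them. Averaging (3) gives the first claim.

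On the disagreement subspace, $\mathcal A,\mathcal B,\mathcal C,\Lambda$ commute and $\mathcal B$ is invertible. Following [15], put

$$\mathcal E_i=\tilde{\mathcal D}_i-\mathcal B\tilde{\mathcal Z}_i+\mathcal B^{-1}\Lambda\mathcal A\tilde{\mathcal G}_i.$$

Substitution into (3) gives

$$
\begin{bmatrix}\tilde{\mathcal Z}_{i+1}\\ \mathcal E_{i+1}\end{bmatrix}
=\mathcal P\begin{bmatrix}\tilde{\mathcal Z}_i\\ \mathcal E_i\end{bmatrix}
+\begin{bmatrix}0\\ \mathcal B^{-1}\Lambda\mathcal A\,\partial\tilde{\mathcal G}_{i+1}\end{bmatrix},
\qquad
\begin{bmatrix}\tilde{\mathcal Z}_0\\ \mathcal E_0\end{bmatrix}=\begin{bmatrix}0\\ \mathcal B^{-1}\Lambda\mathcal A\tilde{\mathcal G}_0\end{bmatrix}.
$$

Unroll this recursion and use (4) and $\|\Lambda\|=\eta_y$:

$$
\|\tilde{\mathcal Z}_i\|\le\frac{v\eta_y}{\lambda_b}\Big(\rho^i\|\mathcal A\tilde{\mathcal G}_0\|+\lambda_a\sum_{j=0}^{i-1}\rho^j\|\partial\mathcal G_{i-j}\|\Big).
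$$

Now take the norm $\|\cdot\|_T$. The first term in parentheses contributes at most $\zeta_0/\sqrt{T(1-\rho)}$. The $j$-th term of the sum is a delayed copy of $\partial g$ and contributes at most $\lambda_a\rho^j\|\partial g\|_T$. Summing over $j$ proves the bound. ∎

**Lemma 5 (Descent relation).** *Let $\Delta^x_T=\mathbb E\max\{P(x_0)-P(x_{c,T}),0\}$, so that $\Delta_T^x\le\Delta^x$. Put*

$$
\Phi=\frac{\Delta^x_T}{\eta_xT}+\frac{16\kappa^2\Delta^y}{\eta_yT}.
$$

*Then $X\le\sqrt{8\Phi}+2\,\|\Gamma(g_c-\nabla J(z_c))\|_T$.*

*Proof.* Let $\theta=16\kappa^2\eta_x/\eta_y\le1$ and $V(z)=P(x)+\theta\big(P(x)-J(z)\big)$. Write $\nabla=(\nabla_x,\nabla_y)$ for $\nabla J(z)$. For $h=(h_x,h_y)$, combine Lemma 2 with $J(z+h)-J(z)\ge\langle\nabla,h\rangle-L_f\|h\|^2$ to get

$$
V(z+h)-V(z)\le\langle\nabla_x,h_x\rangle-\theta\langle\nabla_y,h_y\rangle+2\kappa\|\nabla_y\|\,\|h_x\|+4\kappa L_f\|h_x\|^2+\theta L_f\|h_y\|^2 .
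$$

Take $z=z_{c,i}$, $g=g_{c,i}$ and $h=-\Lambda g$. Then

$$
\begin{aligned}
\frac{V(z_{c,i+1})-V(z_{c,i})}{\eta_x}
&\overset{(a)}\le-\langle\Gamma\nabla,\Gamma g\rangle+\tfrac12\|\Gamma\nabla\|\,\|\Gamma g\|+\tfrac18\|\Gamma g\|^2\\
&\overset{(b)}\le\tfrac12\|\Gamma(g-\nabla)\|^2-\tfrac14\|\Gamma\nabla\|^2-\tfrac18\|\Gamma g\|^2 .
\end{aligned}
$$

Step $(a)$ uses $\theta\eta_y=16\kappa^2\eta_x$ and $4\kappa L_f\eta_x\le L_f\eta_y\le1/8$. Step $(b)$ uses the polarization identity and the arithmetic–geometric mean inequality.

Take expectations and average over $i<T$. Since $P-J\ge0$, we have $\mathbb E[V(z_0)-V(z_{c,T})]\le\Delta_T^x+\theta\Delta^y$. Therefore $X^2\le8\Phi+4\|\Gamma(g_c-\nabla J(z_c))\|_T^2$. ∎

## Appendix D. Proof of Theorems 1 and 2

*Bounding $E$ by $H$.* Lemmas 3 and 4 and the third condition in (6) give

$$
\ell E\le\Sigma+\frac H{12}. \tag{10}
$$

*Bounding $H$ by $X$.* We have $\|\Lambda g_c\|_T\le\frac{\eta_y}{4\kappa}\|\Gamma g_c\|_T$. Splitting $z=z_c+\tilde z$ therefore gives

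$$\|\partial z\|_T\le\frac{\eta_y}{4\kappa}X+2E,\qquad \|\nabla J(z)\|_T\le X+\sqrt2L_fE.$$

By (6) and (7), $\sqrt2L_f\beta\sigma_1\le\ell$. Using (6) and (10),

$$
H\le\Big(\frac{\eta_y\ell}{4\kappa}+\beta\sigma_1\Big)X+3\ell E+6\Sigma\le\frac{5a}{288\kappa}X+\frac H4+9\Sigma .
$$

Hence

$$
H\le\frac{5a}{216\kappa}X+12\Sigma. \tag{11}
$$

*Bounding $X$ by $H$.* By Lemma 3,

$$
g_{c,i}-\nabla J(z_{c,i})=r_{c,i}+s_{c,i}+\frac1K\sum_{k=1}^K\big[\nabla J_k(z_{k,i})-\nabla J_k(z_{c,i})\big].
$$

Let $\bar\tau^2=\tau_x^2+16\kappa^2\tau_y^2$, so that $\|\Gamma r_c\|_T\le3\bar\tau$. Since $\|\Gamma\|=4\kappa$, Lemma 5 gives

$$
X\le\sqrt{8\Phi}+6\bar\tau+8\kappa\Big(\frac Ha+\sqrt2L_fE\Big)
\le\sqrt{8\Phi}+6\bar\tau+\frac\kappa a\,(16H+96\Sigma), \tag{12}
$$

where the last step uses $\sqrt2L_f\le12\ell/a$ and (10).

*Conclusion.* Insert (11) into (12). The coefficient of $X$ on the right is $10/27<1/2$, and $X$ is finite. Therefore $X\le2\sqrt{8\Phi}+12\bar\tau+576\kappa\Sigma/a$. For a numerical constant $c_0$, it follows that

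$$
X^2\le c_0\Big(\frac{\Delta_T^x}{\eta_xT}+\frac{\kappa^2\Delta^y}{\eta_yT}+\frac{\kappa^2\Sigma^2}{bK\bar\beta}+\tau_x^2+\kappa^2\tau_y^2\Big). \tag{13}
$$

The left side of each theorem is at most $X^2$. Use $\Delta^x_T\le\Delta^x$, expand $\Sigma^2$, and substitute the two rows of the table in Appendix A. This gives the bounds of Theorems 1 and 2. ∎

## Appendix E. The smoothed initial gap

It remains to prove the last sentence of Theorem 2. Write $\mu=\mu_x$. We claim that

$$
P(x_0)-P(x_0+h)\le2\Delta^x_\mu+7\tau_x\|h\|\qquad\text{for all }h. \tag{14}
$$

Let $y^o$ maximize $J(x_0,\cdot)$ and put $m=\nabla_xJ(x_0,y^o)$. Smoothness of $J(\cdot,y^o)$ gives

$$
P(x_0+h)\ge P(x_0)+\langle m,h\rangle-\tfrac12L_f\|h\|^2. \tag{15}
$$

For $\|u\|\le1$, it follows that

$$P(x_0+\mu u)-P^\star+\tfrac12L_f\mu^2\ge\max\{\Delta^x+\mu\langle m,u\rangle,0\}.$$

Average over the unit ball. By symmetry and $\mathbb E|u_1|\ge\mathbb Eu_1^2=1/(d_1+2)\ge1/(3d_1)$,

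$$
\Delta^x_\mu+\tfrac12L_f\mu^2\ge\max\Big\{\Delta^x,\ \frac{\mu\|m\|}{6d_1}\Big\}.
$$

If $\Delta^x_\mu\ge\frac12L_f\mu^2$, then $\Delta^x\le2\Delta^x_\mu$ and (14) holds. Otherwise $\Delta^x\le\tau_x\mu$ and $\|m\|\le6\tau_x$. The first inequality proves (14) for $\|h\|\ge\mu$. The second, together with (15), proves it for $\|h\|\le\mu$.

Since $\mathbb E\|x_{c,T}-x_0\|\le\eta_xTX$, inequality (14) gives

$$\frac{\Delta_T^x}{\eta_xT}\le\frac{2\Delta^x_\mu}{\eta_xT}+7\tau_xX.$$

Insert this into (13) and use $7c_0\tau_xX\le\frac12X^2+25c_0^2\tau_x^2$. ∎

## Appendix F. Choices for the combination matrices

Let $W\succeq0$ have second-largest eigenvalue $\lambda<1$. Omitting Kronecker products, the triple $(\mathcal A,\mathcal B,\mathcal C)$ is

- $(W,(I-W)^{1/2},I)$ for ED,
- $(I,(I-W)^{1/2},W)$ for EXTRA,
- $(W^2,I-W,I)$ for GT.

We show that (4) holds in all three cases with $v=6$ and $\rho=(1+\lambda)/2$.

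For an eigenvalue $t\in[0,\lambda]$ of $W$, the matrix $\mathcal P$ acts as

$$
M=tI+U,\qquad U=\begin{bmatrix}t-1&-\psi\\ \psi&1-t\end{bmatrix},
$$

where $\psi=\sqrt{1-t}$ for ED and EXTRA, and $\psi=1-t$ for GT. Note that $U^2=((1-t)^2-\psi^2)I$ and $\|U\|\le2\psi$. The case $j=0$ of (4) is trivial, so let $j\ge1$.

For GT, $U^2=0$. The binomial theorem gives

$$\|M^j\|\le t^j+2j(1-t)t^{j-1}\le4\Big(\frac{1+t}2\Big)^j.$$

For ED and EXTRA with $t>0$, the matrix $S=U/(\psi\sqrt t)$ satisfies $S^2=-I$. With $\cos\varphi=\sqrt t$ and $\sin\varphi=\psi$,

$$M^j=t^{j/2}\big(\cos(j\varphi)\,I+\sin(j\varphi)\,S\big).$$

Thus $\|M^j\|\le3t^{(j-1)/2}\le6\rho^j$, because $\sqrt t\le\rho$ and $\rho\ge1/2$. The case $t=0$ follows by continuity.

Finally, $\lambda_a\le1$ in all three cases. Hence $\gamma\le12(1-\lambda)^{-3/2}$ for ED and EXTRA, and $\gamma\le12(1-\lambda)^{-2}$ for GT. ∎
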